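# Annealing `ASkewSGD`: Exact Conditions for Convergence while the Quantization Constraints Tighten

Claude

*Autonomous unpublished manuscript*

## Abstract

`ASkewSGD` trains a quantized neural network by confining its weights to intervals of tolerance $\varepsilon$ around the quantization levels and driving $\varepsilon$ to zero. The guarantees of Leconte et al. [2], and their improvement by Wong [1], apply only when $\varepsilon$ is frozen. We extend the main theorem of [1] to the annealed algorithm and determine exactly which schedules are allowed.

Every feasible point has a KKT residual of order $\varepsilon$, so we ask for a residual $o(\varepsilon_k)$ at the last iterate. Under noise of finite variance, this is guaranteed almost surely if and only if $\sum_k\gamma_k=\infty$, $\sum_k(\gamma_k/\varepsilon_k)^2<\infty$, and the relative change of $\varepsilon_k$ per unit of accumulated stepsize tends to zero. The loss is smooth, and need not be convex or coercive. When $\varepsilon_k\to0$ we use one further regularity condition at the grid points, and we show that it cannot be dropped. A constant tolerance recovers the theorem of [1] without its coercivity assumption.

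## Contributions

- We give necessary and sufficient conditions on the stepsizes and tolerances for three kinds of gradient oracle (Theorem 5, the main result). For $\gamma_k\asymp k^{-a}$ and $\varepsilon_k\asymp k^{-b}$ with $a,b>0$, they require $a<1$ together with $b<a-1/2$ for finite variance, $b<a/2$ for independent mini-batches, and $b<a$ for sampling without replacement.
- We prove a finite-time bound for every nonincreasing schedule, including staircases, under Lipschitz smoothness alone. Annealing costs an additive term $\log(\varepsilon_0/\varepsilon_n)$, and this order is attained (Theorem 4 and Proposition 1).
- For analytic losses and slow annealing, we show that the distance to the moving KKT set is smaller than any prescribed power of $\varepsilon_k$ (Theorem 3). This fails for $C^\infty$ losses (Proposition 1).

## 1 Background

Let $\ell:\mathbb R^d\to\mathbb R$ be a training loss and let $\mathcal Q=\prod_{i=1}^d\mathcal Q_i$, where each $\mathcal Q_i\subset\mathbb R$ is a finite set of at least two levels. `ASkewSGD` replaces the discrete problem $\min_{\mathcal Q}\ell$ by the relaxations

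$$(\mathcal P_\varepsilon)\qquad \min_{w\in C_\varepsilon}\ell(w),$$

where $C_\varepsilon$ is a union of boxes that shrink to $\mathcal Q$ as $\varepsilon\to0$. A run with fixed $\varepsilon$ need not approach $\mathcal Q$. The experiments in [1, 2] therefore decrease $\varepsilon$ during training, which their theorems do not cover.

**Goal.** Characterize the stepsizes $\gamma_k$ and tolerances $\varepsilon_k$ for which a single run keeps up with the stationary points of $(\mathcal P_{\varepsilon_k})$.

## 2 Existing Works

### 2.1 Gradual Quantization

ProxQuant [4], ProxConnect [5] and PARQ [6] also enforce quantization gradually, through proximal maps. PARQ has a last-iterate guarantee for convex losses. Xu et al. [7] work directly on the grid and bound a feasible gradient up to a grid-dependent floor. These results concern other algorithms and other measures of stationarity. We know of no earlier stationarity guarantee for `ASkewSGD` with $\varepsilon_k\to0$.

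### 2.2 Constrained Stochastic Approximation

On a fixed convex set, Davis and Drusvyatskiy [8] obtained rates for projected SGD by using the Moreau envelope as a potential. Li and Milzarek [9] derived last-iterate convergence from such estimates. Cutler et al. [10] studied drifting problems under strong convexity.

We borrow the Moreau potential from [8] and the passage from summability to the last iterate from [9]. Measuring noise over windows of unit time goes back to Kushner and Clark [11], and Wang et al. [13] studied the necessity of such conditions for a fixed problem. Lemma 4 adapts Benaïm's argument on critical values [12] to values that move. Lemma 3(b) adapts the Lipschitz property of the Skorokhod map [14].

Annealing adds a difficulty of scale. The loss varies by order $\varepsilon$ across a box, while the decrease we must detect has order $\varepsilon^2$. Meanwhile the box moves, and the iterates need not belong to it.

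## 3 The `ASkewSGD` Algorithm

We use the constraints of [1, Definition 3].

**Definition 1 (Relaxed Quantization Set).** *Between consecutive levels $q<q'$ of $\mathcal Q_i$, let $\psi_i(x;\varepsilon)=\varepsilon-(x-q)(q'-x)$. Outside the convex hull of $\mathcal Q_i$, let $\psi_i(x;\varepsilon)=\varepsilon-\mathrm d(x,\mathcal Q_i)$. Put $C_{\varepsilon,i}=\{x:\psi_i(x;\varepsilon)\ge0\}$ and $C_\varepsilon=\prod_iC_{\varepsilon,i}$.*

The connected components of $C_\varepsilon$ are compact boxes. Let $\mathcal Z_\varepsilon$ be the set of KKT points of $\ell$ on these boxes.

Fix $\alpha,M_c>0$. The update direction of [2], which derives from the velocity constraints of [3], is

$$[s_{\varepsilon,\alpha}(g,w)]_i=\begin{cases}-g_i&\text{if }\psi_i>0\text{ or }-g_i\psi_i'\ge-\alpha\psi_i\ge0,\\ \operatorname{clip}(-\alpha\psi_i/\psi_i',M_c)&\text{otherwise.}\end{cases}$$

Here $\psi_i$ and $\psi_i'$ are evaluated at $(w_i;\varepsilon)$, and $\operatorname{clip}(\cdot,M)$ projects onto $[-M,M]$. At an infeasible midpoint between two levels the value is $M_c$.

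**Algorithm 1: `ASkewSGD` with Annealing**

Given $w^{(0)}\in\mathbb R^d$, for $k=0,1,\dots$:

1. Query the oracle for $g^{(k)}=\nabla\ell(w^{(k)})+\xi^{(k)}$.
2. Set $v^{(k)}=s_{\varepsilon_k,\alpha}(g^{(k)},w^{(k)})$.
3. Set $w^{(k+1)}=w^{(k)}+\gamma_kv^{(k)}$.

The schedules are deterministic and positive, and $(\varepsilon_k)$ is nonincreasing with $\varepsilon_0\le1$. Let $\varepsilon_{\max}$ be one quarter of the smallest squared distance between consecutive levels. We assume that either $\varepsilon_0<\varepsilon_{\max}$ or $\varepsilon_k\equiv\varepsilon_{\max}$.

**Definition 2 (Tracking).** *For a box $B$ with projection $P_B$, set*

$$\rho_B(w)=\|w-P_B(w-\nabla\ell(w))\|.$$

*Let $\rho_k$ be the minimum of $\rho_B(w^{(k)})$ over the boxes $B$ of $C_{\varepsilon_k}$. The run **tracks** if $\rho_k/\varepsilon_k\to0$.*

The residual $\rho_B$ is at least $\mathrm d(\cdot,B)$ and vanishes exactly at the KKT points in $B$. For constant $\varepsilon$, continuity and compactness therefore make tracking equivalent to $\mathrm d(w^{(k)},\mathcal Z_\varepsilon)\to0$.

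When $\varepsilon_k\to0$, the normalization is essential. Each box has diameter $O(\varepsilon_k)$ and contains a KKT point. Hence every feasible sequence satisfies $\rho_k=O(\varepsilon_k)$ and $\mathrm d(w^{(k)},\mathcal Z_{\varepsilon_k})=O(\varepsilon_k)$.

## 4 Existing Convergence Analysis

Write $\mathbb E_k$ for expectation given the history before the $k$-th query.

**Assumption 1.** *The gradient $\nabla\ell$ is $L$-Lipschitz, with $L>0$.*

**Assumption 2.** *$\mathbb E_k\xi^{(k)}=0$ and $\mathbb E_k\|\xi^{(k)}\|^2\le\sigma^2(1+\|w^{(k)}\|)^2$.*

**Assumption 3.** *For every $q\in\mathcal Q$, each partial derivative $\partial_i\ell$ that vanishes at $q$ is differentiable at $q$.*

A3 is vacuous if no partial derivative vanishes on the grid, and it holds for all $C^2$ losses. Under A1, Rademacher's theorem gives A3 for almost every translate of the grid.

Put $t_k=\sum_{j<k}\gamma_j$. When $t_k\to\infty$, divide the iterations into windows by setting

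$$\tau_0=0,\qquad \tau_{n+1}=\min\{k:t_k\ge t_{\tau_n}+1\},\qquad h_n=\varepsilon_{\tau_n},\qquad S_n=\sum_{k=\tau_n}^{\tau_{n+1}-1}\gamma_k^2 .$$

**Assumption 4.** *$\sum_k\gamma_k=\infty$ and $h_{n+1}/h_n\to1$.*

For a fixed tolerance and a quartic version of $\psi_i$, Leconte et al. [2] proved convergence to the KKT set for $d$-times continuously differentiable losses. The main statement of [1] removes this differentiability requirement.

**Theorem 1 (Fixed Tolerance; [1, Theorem 6]).** *Let $\varepsilon_k\equiv\varepsilon\le\varepsilon_{\max}$. Suppose that $\ell$ is a coercive average of functions with Lipschitz gradients, that the oracle is unbiased with bounded variance, and that $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Then $\mathrm d(w^{(k)},\mathcal Z_\varepsilon)\to0$ almost surely.*

**Remark.** The argument in [1] evaluates the mean update as $s_{\varepsilon,\alpha}(\nabla\ell(w),w)$. The two can differ when a constraint is active, because $s_{\varepsilon,\alpha}$ is then nonlinear in $g$. We do not use Theorem 1. It follows from Theorem 5(a).

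## 5 Our Work

Below, $c$ and $C$ denote positive constants that may change from line to line. Under A1, each $\rho_B$ is $(2+L)$-Lipschitz. It is also Lipschitz in the endpoints of $B$.

For $\varepsilon<\varepsilon_{\max}$, the interval around a level extends a distance $(\kappa-\sqrt{\kappa^2-4\varepsilon})/2$ toward a neighboring level at distance $\kappa$. On a side with no neighbor it extends a distance $\varepsilon$. The following facts therefore hold over the range of the schedule, and they are immediate for a constant schedule.

- Interval lengths lie between two constant multiples of $\varepsilon$, and boxes have diameter at most $D\varepsilon$ for a constant $D$.
- Endpoints are bi-Lipschitz functions of $\varepsilon$.
- Distinct intervals are at least $3r_0$ apart, for some $0<r_0\le\min\{1,M_c/(2\alpha)\}$.

**Lemma 1 (One Step of the Algorithm).** *Let $v=s_{\varepsilon,\alpha}(g,w)$ and $e_i=\mathrm d(w_i,C_{\varepsilon,i})$.*

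*(a) We have $|v_i|\le|g_i|+M_c$ and, for every $\gamma>0$,*

$$\mathrm d(w_i+\gamma v_i,C_{\varepsilon,i})\le\max\{\gamma|v_i|,\ e_i-\gamma\min(\alpha e_i,M_c)\}.$$

*(b) Suppose $w_i$ is within $r_0$ of a component $[q_-,q_+]$ of $C_{\varepsilon,i}$. Then, for some $r\in[\alpha e_i,2\alpha e_i]$,*

$$v_i=\begin{cases}\max(-g_i,r)&w_i\le q_-,\\-g_i&q_-<w_i<q_+,\\\min(-g_i,-r)&w_i\ge q_+.\end{cases}$$

*(c) If $B$ is a box with $\mathrm d(w,B)\le r_0$ and $p=P_Bw$, then*

$$\langle v,w-y\rangle\le-\langle g,p-y\rangle-\alpha\|w-p\|^2\qquad\text{for all }y\in B.$$

*Proof.* Suppose $w_i$ is not interior to $C_{\varepsilon,i}$, and put $r=\alpha|\psi_i/\psi_i'|$. Beyond the extreme intervals, $r=\alpha e_i$. In a gap of length $\kappa'$ between two intervals, $r=\alpha e_i(\kappa'-e_i)/(\kappa'-2e_i)$. Hence $r\ge\alpha e_i$ always, and $r\le2\alpha e_i\le M_c$ when $e_i\le r_0$ (compare [1, Lemma 2]). This gives (b).

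An infeasible coordinate moves toward a nearest endpoint at speed at least $\min(r,M_c)$. If it passes that endpoint, it ends within $\gamma|v_i|$ of it. A feasible coordinate also ends within $\gamma|v_i|$ of $C_{\varepsilon,i}$. This gives (a).

By (b), $v_i(p_i-y_i)\le-g_i(p_i-y_i)$ and $v_i(w_i-p_i)\le-\alpha e_i^2$. Summing over $i$ gives (c). □

Choose $R$ with $C_{\varepsilon_0}\subset[-R,R]^d$, and let $m_i^{(k)}=\mathrm d(w_i^{(k)},[-R,R])$. A coordinate outside $[-R,R]$ moves toward that interval, so

$$m_i^{(k+1)}\le\max\{m_i^{(k)},\gamma_k|v_i^{(k)}|\}.\tag{1}$$

**Lemma 2 (Stability and Convergence to the Grid).** *Assume A1, $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\gamma_k\|\xi^{(k)}\|=o(1+\|w^{(k)}\|)$. Then the iterates are bounded and $\mathrm d(w^{(k)},C_{\varepsilon_k})\to0$. If $\varepsilon_k\to0$, they converge to a point of $\mathcal Q$.*

*Proof.* For large $k$ we have $\gamma_k\|v^{(k)}\|\le(1+\|m^{(k)}\|_\infty)/2$. By (1), $\|m^{(k+1)}\|_\infty\le\max\{\|m^{(k)}\|_\infty,1\}$. The iterates are thus bounded, and $\gamma_k\|v^{(k)}\|\to0$.

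Fix $i$ and let $e_k=\mathrm d(w_i^{(k)},C_{\varepsilon_k,i})$. Lemma 1(a) gives

$$e_{k+1}\le\max\{\gamma_k|v_i^{(k)}|,\ e_k-\gamma_k\min(\alpha e_k,M_c)\}+C(\varepsilon_k-\varepsilon_{k+1}).\tag{2}$$

Given $x>0$, start so late that all step lengths are below $x$, as is the sum of the remaining terms $C(\varepsilon_k-\varepsilon_{k+1})$. Since $\sum\gamma_k=\infty$, (2) forces $e_k\le2x$ at some time. Thereafter $e_k\le3x$. Hence $e_k\to0$. The last claim follows because $\mathcal Q$ is finite and the step lengths vanish. □

### 5.1 Deterministic Convergence Proof

In this subsection $(\xi^{(k)})$ is an arbitrary sequence, $\sum\gamma_k=\infty$, and $\varepsilon_k\to0$. Define the noise and the total disturbance in window $n$ by

$$\eta_n=\max_{\tau_n\le k<\tau_{n+1}}\Big\|\sum_{j=\tau_n}^{k}\gamma_j\xi^{(j)}\Big\|,\qquad \delta_n=\eta_n+\max_{\tau_n\le k<\tau_{n+1}}\gamma_k+(h_n-h_{n+1}).$$

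If A1 holds and $\delta_n\to0$, Lemma 2 gives $w^{(k)}\to q\in\mathcal Q$. We then write $B_\varepsilon$ for the box containing $q$, and $E_k$ for the sup-norm distance from $w^{(k)}$ to $B_{\varepsilon_k}$. For large $k$, the minimum defining $\rho_k$ is attained at $B_{\varepsilon_k}$.

**Lemma 3 (Comparison over One Window).** *Assume A1 and $\delta_n\to0$. Let $n$ be large, $B=B_{h_n}$ and $p\in B$. Define*

$$y^{(\tau_n)}=p,\qquad y^{(k+1)}=P_B\big(y^{(k)}-\gamma_k\nabla\ell(y^{(k)})\big).$$

*For $\tau_n\le k\le\tau_{n+1}$, the following hold with constants independent of $n$ and $p$.*

*(a) $E_k\le e^{-\alpha(t_k-t_{\tau_n})}E_{\tau_n}+C\delta_n$.*

*(b) $\|w^{(k)}-y^{(k)}\|\le C(\|w^{(\tau_n)}-p\|+\delta_n)$.*

*(c) $\rho_k\le C(\rho_B(p)+\|w^{(\tau_n)}-p\|+\delta_n)$.*

*(d) If $\|y^{(j+1)}-y^{(j)}\|\le\nu\gamma_j$ throughout the window, then*

$$\ell(p)-\ell(y^{(\tau_{n+1})})\ge c\,\rho_B(p)^2\min\{\rho_B(p)/\nu,1\}.$$

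*Proof.* The stepsizes in the window sum to at most $2$. Since $\|\gamma_k\xi^{(k)}\|\le2\eta_n$, every step of either sequence has length at most $C\delta_n$.

(a) For large $n$ we have $\alpha E_k\le M_c$. Induction on (2) then gives

$$E_k\le\max\{C\delta_n,\ e^{-\alpha(t_k-t_{\tau_n})}E_{\tau_n}\}+C(h_n-\varepsilon_k).$$

(b) Fix $i$, and let $[q_-,q_+]$ be the $i$-th side of $B$. By (a), we can choose $\beta=\|w^{(\tau_n)}-p\|+C\delta_n$ to bound both $\mathrm d(w_i^{(k)},[q_-,q_+])$ and the motion of the endpoints during the window. Put $x_k=w_i^{(k)}-y_i^{(k)}$.

Suppose $x_k>\beta$, and let $l<k$ be the last index with $x_l\le\beta$. For $l<j\le k$ we have

$$w_i^{(j)}>q_-+\beta\qquad\text{and}\qquad y_i^{(j)}<q_+.$$

For $l<j<k$, the first inequality and Lemma 1(b) give $v_i^{(j)}\le-g_i^{(j)}$. The second, at index $j+1$, gives $y_i^{(j+1)}\ge y_i^{(j)}-\gamma_j\partial_i\ell(y^{(j)})$. Since $x_{l+1}\le\beta+C\delta_n$, summation yields

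$$x_k\le\beta+C\delta_n+2\eta_n+L\sum_{j=\tau_n}^{k-1}\gamma_j\|w^{(j)}-y^{(j)}\|.$$

This bound is trivial if $x_k\le\beta$, and by symmetry it also holds for $-x_k$. The discrete Gronwall inequality proves (b).

(c) Let $z=P_B(p-\nabla\ell(p))$. The vector $p-\nabla\ell(p)-z$ is normal to $B$ at $z$, so $z=P_B(z+\gamma_k(p-\nabla\ell(p)-z))$. Since $P_B$ is nonexpansive,

$$\|y^{(k+1)}-z\|\le(1+L\gamma_k)\|y^{(k)}-z\|+(1+L)\gamma_k\rho_B(p).$$

Thus $\|y^{(k)}-p\|\le C\rho_B(p)$. Now use (b) and the Lipschitz properties of the residual.

(d) For $\gamma_k\le1$, a coordinatewise check gives $\|y^{(k+1)}-y^{(k)}\|\ge\gamma_k\rho_B(y^{(k)})$. If also $\gamma_k\le1/L$, the descent lemma gives

$$\ell(y^{(k)})-\ell(y^{(k+1)})\ge\frac{\|y^{(k+1)}-y^{(k)}\|^2}{2\gamma_k}\ge\frac{\gamma_k}2\rho_B(y^{(k)})^2.$$

We have $\rho_B(y^{(k)})\ge\rho_B(p)/2$ as long as $t_k-t_{\tau_n}\le\rho_B(p)/(2(2+L)\nu)$. Sum over these indices in the window. □

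**Lemma 4 (Settling at a Moving Level).** *Let $(f_n)$ be bounded, $\Delta_n\ge0$, $0<\theta_n\le\omega_n$ and $\sum\theta_n=\infty$. Let $c_{1,n}<\dots<c_{m,n}$ be levels at least $5\omega_n$ apart. Suppose that, for large $n$:*

- *$f_{n+1}=f_n-\Delta_n+o(\theta_n)$;*
- *the increments of $\omega_n$ and of each $c_{i,n}$ are $o(\theta_n)$;*
- *$\Delta_n\ge\theta_n$ whenever $\min_i|f_n-c_{i,n}|\ge\omega_n$.*

*Then $\Delta_n\le5\omega_n$ for all large $n$.*

*Proof.* Let $b_n$ be one of the $2m$ barriers $c_{i,n}\pm2\omega_n$. For large $n$, $f_n\le b_n$ implies $f_{n+1}\le b_{n+1}$. Indeed, if $f_n\le b_n-\omega_n$, this margin absorbs the errors. Otherwise $f_n$ is at least $\omega_n$ from every level, and $\Delta_n\ge\theta_n$ absorbs them.

So $f_n$ eventually stays on one side of each barrier. If it stayed outside all the bands $(c_{i,n}-2\omega_n,c_{i,n}+2\omega_n]$, it would lose at least $\theta_n/2$ at each step, contradicting boundedness. It therefore stays in one band, where $\Delta_n\le4\omega_n+o(\theta_n)$. □

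#### 5.1.1 Last-Iterate Tracking with Lipschitz Smoothness

We first identify the problem that emerges when $B_\varepsilon$ is magnified. Let $I=\{i:\partial_i\ell(q)=0\}$, and let $J$ be its complement. Let $\Gamma_\varepsilon$ be the face of $B_\varepsilon$ on which each coordinate $j\in J$ equals its left endpoint if $\partial_j\ell(q)>0$, and its right endpoint otherwise. By the endpoint formulas, $(\Gamma_\varepsilon-q)/\varepsilon$ converges to a compact box $\Gamma$.

Let $\pi w$ be $w$ with its $I$-coordinates replaced by those of $q$, and put $\tilde\ell=\ell-\ell\circ\pi$. On $\Gamma_\varepsilon$, the functions $\tilde\ell$ and $\ell$ differ by a constant. By A1,

$$\tilde\ell(q)=0,\qquad\|\nabla\tilde\ell(w)\|\le C\|w-q\|.\tag{3}$$

Under A3, let $(H_{II},H_{IJ})$ be the derivative of $\nabla_I\ell$ at $q$. Uniformly for bounded $x$,

$$\frac{\nabla_I\ell(q+\varepsilon x)}{\varepsilon}\to H_{II}x_I+H_{IJ}x_J,\qquad\frac{\tilde\ell(q+\varepsilon x)}{\varepsilon^2}\to\Phi(x):=\tfrac12x_I^\top H_{II}x_I+x_I^\top H_{IJ}x_J.\tag{4}$$

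The second limit follows by integrating the first. By uniform convergence, the first limit equals $\nabla_I\Phi$.

Let $\mathcal K$ be the KKT set of $\Phi$ on $\Gamma$. Then $\Phi(\mathcal K)$ is finite. To see this, note that a KKT point is critical for $\Phi$ on the affine hull of the smallest face containing it, and a quadratic function is constant on its critical set.

**Theorem 2 (Pathwise Tracking).** *Assume A1 and A3, and suppose $\delta_n=o(h_n)$. Then $w^{(k)}\to q\in\mathcal Q$,*

$$\rho_k=o(\varepsilon_k),\qquad\text{and}\qquad\mathrm d\big((w^{(k)}-q)/\varepsilon_k,\mathcal K\big)\to0.$$

*If $\mathcal K$ is a single point, as happens when $I=\emptyset$ or $H_{II}\succ0$, then also $\mathrm d(w^{(k)},\mathcal Z_{\varepsilon_k})=o(\varepsilon_k)$.*

*Proof.* The hypothesis gives $h_{n+1}/h_n\to1$. By Lemma 3(a), $E_{\tau_{n+1}}\le e^{-\alpha}E_{\tau_n}+o(h_n)$, so $E_{\tau_n}=o(h_n)$.

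Apply Lemma 3 with $p=P_{B_{h_n}}w^{(\tau_n)}$. For $j\in J$ and large $n$, the derivative $\partial_j\ell$ has constant sign and is bounded away from zero on the box. The box has width $O(h_n)$, so $y^{(\tau_{n+1})}\in\Gamma_{h_n}$. Lemma 3(b) and the Lipschitz dependence of the endpoints on $\varepsilon$ now give $\mathrm d(w^{(\tau_n)},\Gamma_{h_n})=o(h_n)$.

Apply Lemma 3 again, this time from $p_n=P_{\Gamma_{h_n}}w^{(\tau_n)}$. The comparison sequence stays in $\Gamma_{h_n}$. Its speed is at most $LDh_n$, because $\nabla_I\ell(q)=0$. Set

$$f_n=\frac{\tilde\ell(p_n)}{h_n^2},\qquad\Delta_n=\frac{\ell(p_n)-\ell(y^{(\tau_{n+1})})}{h_n^2},\qquad r_n=\frac{\rho_{B_{h_n}}(p_n)}{h_n}\le D.$$

Lemma 3(d) gives $\Delta_n\ge cr_n^3$, and Lemma 3(b) gives $\|p_{n+1}-y^{(\tau_{n+1})}\|=o(h_n)$. By (3), $(f_n)$ is bounded and

$$f_{n+1}=f_n-\Delta_n+o(1).$$

Along any subsequence with $r_n\to0$, (4) shows that $(p_n-q)/h_n$ accumulates only in $\mathcal K$. Along it, $f_n$ then accumulates only in $\Phi(\mathcal K)$. Consequently, for each small $\omega>0$ there is $\theta\in(0,\omega]$ such that, for large $n$,

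$$\mathrm d(f_n,\Phi(\mathcal K))\ge\omega\quad\Longrightarrow\quad\Delta_n\ge\theta.$$

Lemma 4 with constant levels gives $\limsup\Delta_n\le5\omega$. As $\omega$ is arbitrary, $r_n\to0$. Lemma 3(c) then gives $\rho_k=o(\varepsilon_k)$.

Now take any sequence $z_k$ with $\rho_{B_{\varepsilon_k}}(z_k)=o(\varepsilon_k)$. The rescaled sequence $(z_k-q)/\varepsilon_k$ is bounded. The $J$-components of the residual force its limit points into $\Gamma$, and (4) forces them into $\mathcal K$. Applying this to $w^{(k)}$, and to minimizers of $\ell$ on $B_{\varepsilon_k}$, proves the remaining claims. □

#### 5.1.2 Distance to the Moving KKT Set for Analytic Losses

For a degenerate loss, a residual $o(\varepsilon)$ need not imply a distance $o(\varepsilon)$ to $\mathcal Z_\varepsilon$. For analytic losses, slower annealing restores the distance bound without any nondegeneracy assumption.

**Theorem 3 (Tracking to Every Order).** *Assume A1, and let $\ell$ be real analytic near each point of $\mathcal Q$. For every integer $M\ge1$ there is an integer $P$ such that*

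$$\delta_n=O(h_n^P)\quad\Longrightarrow\quad\mathrm d(w^{(k)},\mathcal Z_{\varepsilon_k})=O(\varepsilon_k^M).$$

*Proof.* Since $\mathcal Q$ is finite, we may fix the limit $q$. Near $q$, the loss and the family $B_\varepsilon$ are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three published facts about this structure.

- A definable $C^1$ function has finitely many KKT values on a box [16].
- A definable family of finite subsets of $\mathbb R$, indexed by small $\varepsilon>0$, consists of a fixed number of definable branches [15].
- A definable function of $\varepsilon>0$ agrees near zero with a convergent Puiseux series [15].

For small $\varepsilon$, the KKT values on $B_\varepsilon$ are therefore $c_1(\varepsilon)<\dots<c_m(\varepsilon)$, with gaps bounded below by a power of $\varepsilon$. They are bounded, so their Puiseux expansions give $|c_i'(\varepsilon)|\le1/\varepsilon$. Likewise, for every integer $j\ge1$ there is an integer $\mu(j)\ge j$ such that, for small $\varepsilon$,

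$$x\in B_\varepsilon,\quad\mathrm d(x,\mathcal Z_\varepsilon\cap B_\varepsilon)\ge\varepsilon^j\quad\Longrightarrow\quad\rho_{B_\varepsilon}(x)\ge\varepsilon^{\mu(j)}.\tag{5}$$

Indeed, the minimum residual over this compact set, taken to be $1$ if the set is empty, is a positive definable function of $\varepsilon$.

Choose an integer $M_1>3\mu(M)$ such that the gaps exceed $5\varepsilon^{M_1}$. Put $M_2=3\mu(M_1+1)+1$ and $P=M_2+2$. The hypothesis gives $h_{n+1}/h_n\to1$, and Lemma 3(a) gives $E_{\tau_n}=O(h_n^P)$.

Apply Lemma 3 from $p_n=P_{B_{h_n}}w^{(\tau_n)}$, with $\nu$ a constant bound on the gradient near $q$. For $f_n=\ell(p_n)$ and $\Delta_n=\ell(p_n)-\ell(y^{(\tau_{n+1})})$, we obtain

$$\Delta_n\ge c\,\rho_{B_{h_n}}(p_n)^3,\qquad f_{n+1}=f_n-\Delta_n+O(h_n^P).$$

We check Lemma 4 with $c_{i,n}=c_i(h_n)$, $\omega_n=h_n^{M_1}$ and $\theta_n=h_n^{M_2}$.

- The increments of $c_{i,n}$ and $\omega_n$ are $O(h_n^{P-1})=o(\theta_n)$.
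- We have $\theta_n\ge c(1-h_{n+1}/h_n)$. Since $h_n\to0$, it follows that $\sum\theta_n=\infty$.
- If $f_n$ is at least $\omega_n$ from all levels and $n$ is large, then $p_n$ is at least $h_n^{M_1+1}$ from the KKT points of its box. So (5) gives $\Delta_n\ge\theta_n$.

Thus $\rho_{B_{h_n}}(p_n)=O(h_n^{M_1/3})$, and Lemma 3(c) gives $\rho_k=o(\varepsilon_k^{\mu(M)})$. The projection of $w^{(k)}$ onto $B_{\varepsilon_k}$ lies within $\rho_k$ of $w^{(k)}$ and has residual at most $(3+L)\rho_k$. Applying (5) to this projection with $j=M$ completes the proof. □

**Can the regularity assumptions be dropped?** They cannot, however slowly one anneals. A shrinking constraint can push the iterate over infinitely many local maxima.

**Proposition 1 (Repeated Loss of Stationarity).** *Let $d=1$, $\max\mathcal Q=0$ and $w^{(0)}>0$. Use exact gradients, with $\gamma_k\to0$, $\alpha\gamma_k\le1$, $\sum\gamma_k=\infty$ and $\varepsilon_k\to0$.*

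*(a) Some loss satisfying A1 has $\limsup\rho_k/\varepsilon_k>0$. If also $\delta_n=o(h_n)$, then for this loss and all large $n$,*

$$\sum_{k<n}\gamma_k\min\{\rho_k/\varepsilon_k,1\}^2\ge c\log(1/\varepsilon_n).$$

*(b) Some $C^\infty$ loss satisfying A1 has $\limsup\mathrm d(w^{(k)},\mathcal Z_{\varepsilon_k})/\varepsilon_k>0$.*

*Proof.* Let $\ell'(x)=\lambda\chi(x)\sin(\log x)$ for $x>0$, and $\ell'(x)=0$ otherwise. Take $\chi(x)=x$ in (a) and $\chi(x)=e^{-1/x}$ in (b). Choose $\lambda\in(0,1]$ so small that $L\gamma_k\le1/2$ for all $k$. The iterates then stay positive and satisfy $|v^{(k)}|\le(L+\alpha)w^{(k)}$. By Lemma 2 they tend to zero.

Let $z=e^{-(2j+1)\pi}$ with $j$ a large integer. The map $x\mapsto x-\gamma_k\ell'(x)$ is strictly increasing and fixes $z$. The first step into $(0,z]$ therefore starts from a point $w^{(k)}\ge\varepsilon_k$. Since $w^{(k+1)}/w^{(k)}\to1$, all later tolerances are at most $2z$.

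The iterate must next traverse $[ze^{-2},ze^{-1}]$. By the speed bound, this takes accumulated stepsize at least $c$. On this interval $\sin(\log x)\ge\sin1$.

In case (a), $\rho_k\ge\ell'(w^{(k)})\ge c\varepsilon_k$ during each traversal. If $\delta_n=o(h_n)$, Lemma 3(a) gives $w^{(n)}=O(\varepsilon_n)$. At least $c\log(1/\varepsilon_n)$ traversals are then completed before iteration $n$.

In case (b), every positive KKT point satisfies $\ell'\le0$, so none lies in $(ze^{-\pi},z)$. During each traversal the distance to $\mathcal Z_{\varepsilon_k}$ is thus at least $cz\ge c\varepsilon_k/2$. □

### 5.2 Convergence Analysis under Stochasticity

#### 5.2.1 Finite Time Convergence for Arbitrary Schedules

**Theorem 4 (Logarithmic Cost of Annealing).** *Assume A1 and A2, and let $\sum_{k<n}\gamma_k^2\le G$. Then*

$$\mathbb E\sum_{k<n}\gamma_k\min\Big\{\frac{\rho_k}{\varepsilon_k},1\Big\}^2\le C\Big(1+\log\frac{\varepsilon_0}{\varepsilon_n}+\sum_{k<n}\frac{\gamma_k^2}{\varepsilon_k^2}\Big).$$

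*The constant $C$ depends only on $d,\mathcal Q,\alpha,M_c,L,\sigma,G,\varepsilon_0,w^{(0)}$ and $\|\nabla\ell(0)\|$.*

**Idea.** We clip the linear part of the loss at order $\varepsilon$. Near a box this preserves the proximal point, and it reduces the variation of the loss to order $\varepsilon^2$. A second potential accounts for the iterations spent away from the boxes.

*Proof.* By (1), $\|m^{(k+1)}\|^2\le\|m^{(k)}\|^2+\gamma_k^2\|v^{(k)}\|^2$. By A1 and A2, $\mathbb E_k\|v^{(k)}\|^2\le C(1+\|m^{(k)}\|^2)$. Iterating gives

$$\mathbb E\|w^{(k)}\|^2+\mathbb E\|\xi^{(k)}\|^2+\mathbb E\|v^{(k)}\|^2\le C\qquad(k<n).\tag{6}$$

*Step 1: a potential for stationarity.* In each box $B$ of $C_\varepsilon$ fix a grid point $q$. It is unique when $\varepsilon<\varepsilon_{\max}$. With $\Lambda=3L(D+1)$ and coordinatewise clipping, put

$$\lambda=\nabla\ell(q)-\operatorname{clip}(\nabla\ell(q),\Lambda\varepsilon),\qquad f(y)=\ell(y)-\ell(q)-\langle\lambda,y-q\rangle.$$

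Then $\|\nabla f(y)\|\le\sqrt d\Lambda\varepsilon+L\|y-q\|$. Hence $|f|\le F\varepsilon^2$ on $B$, where $F=D(\sqrt d\Lambda+LD)$. Let $A=\max\{L^2/\alpha,(2F+1)/r_0^2\}$ and define

$$V_B(w)=\min_{y\in B}\{f(y)+L\|w-y\|^2\}+A\,\mathrm d(w,B)^2,\qquad U_\varepsilon(w)=\min\Big\{F+1,\ \min_B\frac{V_B(w)}{\varepsilon^2}\Big\}.$$

We have $-F\le U_\varepsilon\le F+1$ and

$$-F\varepsilon^2+A\,\mathrm d(w,B)^2\le V_B(w)\le F\varepsilon^2+(L+A)\,\mathrm d(w,B)^2.\tag{7}$$

Consider one step $w^+=w+\gamma v$, with the index $k$ suppressed. Suppose first that $U_\varepsilon(w)<F+1$, and let $B$ attain the minimum. By (7), $\mathrm d(w,B)<r_0\varepsilon$. Let $\hat w$ be the minimizer in $V_B(w)$, which is unique by strong convexity. Write $p=P_Bw$, $e=w-p$ and $u=p-\hat w$.

If $\lambda_i>0$, then

$$\partial_if(\hat w)+2L(\hat w_i-w_i)\ge\Lambda\varepsilon-LD\varepsilon-2L(D+1)\varepsilon>0,$$

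so $\hat w_i$ is a left endpoint. Similarly, it is a right endpoint if $\lambda_i<0$. Thus $-\lambda$ is normal to $B$ at $\hat w$, and in particular $\langle\lambda,u\rangle\ge0$. It follows that $-\nabla\ell(\hat w)-2L(\hat w-w)$ is normal there too. Therefore

$$\rho_B(\hat w)\le2L\|w-\hat w\|,\qquad\rho_B(w)\le(2+3L)(\|u\|+\|e\|).\tag{8}$$

Optimality of $\hat w$ and $\langle e,u\rangle\ge0$ give $\langle\nabla f(\hat w),u\rangle\ge2L\|u\|^2$. Hence

$$\langle\nabla\ell(w),u\rangle\ge\langle\nabla f(w),u\rangle\ge2L\|u\|^2-L(\|u\|+\|e\|)\|u\|\ge\tfrac L2(\|u\|^2-\|e\|^2).$$

Use $\hat w$ and $p$ as competitors in the two terms of $V_B(w^+)$, and apply Lemma 1(c) with $y=\hat w$ and $y=p$. This yields

$$\begin{aligned}\mathbb E_kV_B(w^+)&\le V_B(w)-2\gamma L\langle\nabla\ell(w),u\rangle-2\gamma A\alpha\|e\|^2+(L+A)\gamma^2\mathbb E_k\|v\|^2\\&\le V_B(w)-\gamma L^2(\|u\|^2+\|e\|^2)+(L+A)\gamma^2\mathbb E_k\|v\|^2.\end{aligned}$$

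We have $U_\varepsilon(w^+)\le V_B(w^+)/\varepsilon^2$ even if the step leads to another box. By (8),

$$\mathbb E_kU_\varepsilon(w^+)\le U_\varepsilon(w)-c\gamma\frac{\rho_k^2}{\varepsilon^2}+C\frac{\gamma^2}{\varepsilon^2}\mathbb E_k\|v\|^2.\tag{9}$$

If instead $U_\varepsilon(w)=F+1$, then $U_\varepsilon(w^+)\le U_\varepsilon(w)$, and (7) gives $\mathrm d(w,C_\varepsilon)\ge\varepsilon/\sqrt{L+A}$.

*Step 2: a potential for feasibility.* Define

$$\varphi_\varepsilon(x)=\log(1+x^2/\varepsilon^2)+\sqrt{1+x^2}-1,\qquad\Psi_\varepsilon(w)=\sum_i\varphi_\varepsilon(\mathrm d(w_i,C_{\varepsilon,i})).$$

On $[0,\infty)$, the function $\varphi_\varepsilon$ is increasing and $(2/\varepsilon)$-Lipschitz, with $0\le\varphi_\varepsilon(x)\le2x^2/\varepsilon^2$.

Let $\alpha'=\min\{\alpha,1/(2\sqrt G)\}$ and $\beta=\gamma\min(\alpha'x,M_c)$, so that $\beta\le x/2$. Bounding the derivative on $[x/2,x]$ gives

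$$\varphi_\varepsilon(x)-\varphi_\varepsilon(x-\beta)\ge\beta\Big(\frac{x}{\varepsilon^2+x^2}+\frac{x}{2\sqrt{1+x^2}}\Big)\ge c\gamma\min\{x/\varepsilon,1\}^2.$$

For the last inequality, use the first summand if $\alpha'x\le M_c$ and the second otherwise. Lemma 1(a) now gives

$$\Psi_\varepsilon(w^+)\le\Psi_\varepsilon(w)-c\gamma\min\{\mathrm d(w,C_\varepsilon)/\varepsilon,1\}^2+2\gamma^2\|v\|^2/\varepsilon^2.$$

Put $W_\varepsilon=F+U_\varepsilon+\Psi_\varepsilon\ge0$. In both cases of Step 1,

$$\mathbb E_kW_\varepsilon(w^+)\le W_\varepsilon(w)-c\gamma\min\{\rho_k/\varepsilon,1\}^2+C\frac{\gamma^2}{\varepsilon^2}\mathbb E_k\|v\|^2.\tag{10}$$

*Step 3: lowering the tolerance.* We claim that, for $\varepsilon'\le\varepsilon$ in the range of the schedule and every $w$,

$$W_{\varepsilon'}(w)\le W_\varepsilon(w)+C\log(\varepsilon/\varepsilon').\tag{11}$$

Each coordinate distance increases by at most $C(\varepsilon-\varepsilon')$. Also $\varphi_{\varepsilon'}\le\varphi_\varepsilon+2\log(\varepsilon/\varepsilon')$ and $(\varepsilon-\varepsilon')/\varepsilon\le\log(\varepsilon/\varepsilon')$. This proves the claim for $\Psi$.

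For $U$, the claim is immediate if $\varepsilon'\le\varepsilon/2$ or $U_\varepsilon(w)=F+1$. Otherwise take $B$ and $\hat w$ as in Step 1, and let $B'\subset B$ be the corresponding box at tolerance $\varepsilon'$. Use $P_{B'}\hat w$ as a competitor in $V_{B'}(w)$. The competitor, the vector $\lambda$ and the distance to the box each change by $O(\varepsilon-\varepsilon')$. All points involved are within $O(\varepsilon)$ of $q$, where $\|\nabla f\|=O(\varepsilon)$. Thus

$$V_{B'}(w)\le V_B(w)+C\varepsilon(\varepsilon-\varepsilon').$$

Dividing by $\varepsilon'^2$ and using $|V_B(w)|\le(F+1)\varepsilon^2$ proves (11).

Finally, combine (10) and (11), take expectations using (6), and sum over $k<n$. □

**Implications.** Each reduction of the tolerance by a fixed factor adds only a constant to the bound. Proposition 1(a) shows that the logarithm cannot be replaced by a term of smaller order.

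For $\varepsilon_k=\varepsilon$ from $k=1$ on and $\gamma_k=\varepsilon/\sqrt n$, a uniformly sampled iterate satisfies

$$\mathbb E\min\{\rho_k/\varepsilon_k,1\}^2\le\frac{C(1+\log(1/\varepsilon))}{\varepsilon\sqrt n}.$$

Relative accuracy $\zeta$ therefore takes $\tilde O(\zeta^{-4}\varepsilon^{-2})$ oracle calls. For comparison, inserting the $O(\varepsilon)$ variation of the loss on a box into the bound of [8] for projected SGD gives $O(\zeta^{-4}\varepsilon^{-3})$.

#### 5.2.2 Necessary and Sufficient Conditions for Asymptotic Convergence

We consider three classes of oracles.

- **Finite variance.** A2 holds.
- **Sub-Gaussian.** For some $\sigma$ and all $u\in\mathbb R^d$, $\mathbb E_k\exp\langle u,\xi^{(k)}\rangle\le\exp(\sigma^2(1+\|w^{(k)}\|)^2\|u\|^2/2)$. By Hoeffding's lemma, this includes independent mini-batches from a finite sum of functions with Lipschitz gradients.
- **Without replacement.** The loss is an average of finitely many functions with Lipschitz gradients. Each epoch of $m$ iterations uses a partition of the data into $m$ equal batches, in any order.

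A schedule is *admissible* for a class if the run tracks almost surely for every loss satisfying A1 and A3, every oracle in the class, and every initial point.

**Theorem 5 (Exact Conditions for Almost Sure Tracking).** *Fix $d,\mathcal Q,\alpha,M_c$, and let $\gamma_k\to0$.*

*(a) The schedule is admissible for finite variance if and only if A4 holds and*

$$\sum_k(\gamma_k/\varepsilon_k)^2<\infty.$$

*If $\lim\varepsilon_k>0$, sufficiency does not require A3.*

*(b) Let $\varepsilon_k\to0$. The schedule is admissible for sub-Gaussian oracles if and only if A4 holds and*

$$\sum_n\exp(-xh_n^2/S_n)<\infty\qquad\text{for every }x>0.$$

*(c) Let $\varepsilon_k\to0$ and let $(\gamma_k)$ be nonincreasing. The schedule is admissible for sampling without replacement if and only if A4 holds and $\gamma_k/\varepsilon_k\to0$.*

**Significance.** For constant $\varepsilon$, the conditions in (a) reduce to the Robbins–Monro conditions. We recover Theorem 1 without coercivity and with variance that may grow with the weights. For $\varepsilon_k\to0$, all conclusions of Theorem 2 hold almost surely in each of the three cases.

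*Proof of sufficiency.*

*(a), with $\lim\varepsilon_k>0$.* Since $\sum\gamma_k^2<\infty$, (6) holds for all $k$. Almost surely, $\sum\gamma_k^2\|\xi^{(k)}\|^2<\infty$, so the iterates are bounded by Lemma 2. The $L^2$-bounded martingale $\sum\gamma_k(\|\xi^{(k)}\|-\mathbb E_k\|\xi^{(k)}\|)$ also converges. As $(\varepsilon_k)$ converges, the Lipschitz properties of the residual give

$$|\rho_j-\rho_k|\le C(t_j-t_k)+o(1)\qquad(k\to\infty),$$

uniformly in $j\ge k$, with a finite random constant $C$. If $\rho_k\ge2x>0$ infinitely often, then $\rho_j\ge x$ on arbitrarily late stretches of fixed accumulated stepsize. This contradicts $\sum\gamma_k\min\{\rho_k/\varepsilon_k,1\}^2<\infty$, which holds almost surely by Theorem 4.

In the remaining cases $\varepsilon_k\to0$. By A4 and Theorem 2, it suffices to show that $\eta_n$ and the largest stepsize in window $n$ are $o(h_n)$. In (a) and (b), that stepsize is at most $\sqrt{S_n}=o(h_n)$. In (c) it is $\gamma_{\tau_n}=o(h_n)$.

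*(a), with $\varepsilon_k\to0$.* Doob's inequality and (6) give $\mathbb E\eta_n^2\le CS_n$. Hence

$$\mathbb E\sum_n\eta_n^2/h_n^2\le C\sum_k\gamma_k^2/\varepsilon_k^2<\infty.$$

*(b).* For noise with a constant sub-Gaussian parameter, the exponential maximal inequality gives

$$\mathbb P(\eta_n>xh_n)\le2d\exp(-cx^2h_n^2/S_n).$$

By Borel–Cantelli, its window maxima are almost surely $o(h_n)$. Apply this first to $\xi^{(k)}/(1+\|w^{(k)}\|)$, so that Lemma 2 gives bounded iterates. Then apply it to $\xi^{(k)}\mathbf 1\{\|w^{(k)}\|\le j\}$ for each integer $j$.

*(c).* Here $\|\xi^{(k)}\|\le C(1+\|w^{(k)}\|)$, so Lemma 2 bounds the iterates, and hence the velocities. The batch errors of one epoch sum to zero when evaluated at a common point. For an epoch starting at $k$, it follows that

$$\Big\|\sum_{j=k}^{k+m-1}\gamma_j\xi^{(j)}\Big\|\le C(\gamma_k-\gamma_{k+m})+C\gamma_k^2.$$

Sum over the complete epochs in a partial window, and add the at most two incomplete ones. This gives $\eta_n\le C\gamma_{\tau_n}=o(h_n)$.

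*Proof of necessity.* All our examples depend only on the first coordinate, which we denote by $x_k=w_1^{(k)}$. Exact gradients belong to all three classes.

*Necessity of A4.* Suppose $\sum\gamma_k<\infty$, and take $\ell=0$ with exact gradients. The coordinate moves at speed at most $M_c$, so from a distant start it never approaches the feasible set. Hence $\sum\gamma_k=\infty$.

Next take $\ell(w)=-w_1$ with exact gradients. For this loss, $\rho_k<1$ implies that $x_k$ is within $\rho_k$ of a right endpoint. The step lengths vanish, so tracking gives

$$x_k=q_+(\varepsilon_k)+o(\varepsilon_k)$$

for the right endpoint $q_+$ of one fixed interval. By Lemma 1(b), $x_{k+1}\ge x_k-\gamma_k\,o(\varepsilon_k)$. Summing over a window yields $q_+(h_n)-q_+(h_{n+1})=o(h_n)$. Endpoints are bi-Lipschitz in $\varepsilon$, so $h_{n+1}/h_n\to1$. In particular $\varepsilon_{k+1}/\varepsilon_k\to1$.

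*(a).* Keep $\ell(w)=-w_1$, and choose $\beta>0$ such that every interval has length at least $2\beta\varepsilon$. Let the errors be independent and equal to $\pm(1+\beta\varepsilon_k/\gamma_k)$ with probability $\frac12\min\{1,\gamma_k^2/\varepsilon_k^2\}$ each, and zero otherwise. They are centered, with variance at most $2+2\beta^2$.

If $\sum\gamma_k^2/\varepsilon_k^2=\infty$, the positive value occurs infinitely often, almost surely. Suppose the run tracks. At each late occurrence, $x_k$ is within $o(\varepsilon_k)$ of a right endpoint, and Lemma 1(b) gives $x_{k+1}=x_k-\beta\varepsilon_k$. Since $\varepsilon_{k+1}/\varepsilon_k\to1$, this point is at least $\beta\varepsilon_k/2$ from every right endpoint of $C_{\varepsilon_{k+1},1}$. This contradicts tracking.

*(b) and (c).* Take a smooth loss satisfying A1 that equals $(w_1-q)^2/2$ near each level $q\in\mathcal Q_1$. Tracking implies $x_k=q_k+o(\varepsilon_k)$ for some levels $q_k$. The coordinate is then eventually interior, so

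$$x_{k+1}=x_k-\gamma_k(x_k-q_k)-\gamma_k\xi_1^{(k)}.\tag{12}$$

For (c), use the two samples $\ell(w)\pm w_1$ and batches of size one. Then $|\xi_1^{(k)}|=1$, the step lengths vanish, and $q_k$ is eventually constant. Equation (12) gives $\gamma_k=o(\varepsilon_k)$.

For (b), use independent standard Gaussian errors. Let $\kappa$ be the smallest distance between levels of $\mathcal Q_1$. By (12), the event $\kappa/3<\gamma_k|\xi_1^{(k)}|\le2\kappa/3$ occurs only finitely often. Since $\gamma_k\to0$, it is eventually more probable than the event $\gamma_k|\xi_1^{(k)}|>2\kappa/3$. By the two Borel–Cantelli lemmas, the latter also occurs only finitely often. So $q_k$ is eventually constant.

Summing (12) over a window now gives

$$\sum_{k=\tau_n}^{\tau_{n+1}-1}\gamma_k\xi_1^{(k)}=o(h_n)\quad\text{almost surely.}\tag{13}$$

These sums are independent, with laws $N(0,S_n)$. The second Borel–Cantelli lemma and the bound $\mathbb P(|N(0,1)|>y)\ge ce^{-y^2}$ give the series condition. □

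**Corollary 1 (Power-Law Schedules).** *Let $\gamma_k=\gamma_0(k+1)^{-a}$ and $\varepsilon_k=\varepsilon_0(k+1)^{-b}$, with $a,b>0$. The admissible exponents are exactly the following.*

| Oracle class | Admissible exponents |
|---|---|
| Finite variance | $a<1$ and $b<a-1/2$ |
| Sub-Gaussian, or independent mini-batches | $a<1$ and $b<a/2$ |
| Without replacement | $a<1$ and $b<a$ |

*Proof.* For $a>1$ the stepsizes are summable. For $a=1$ we have $\tau_{n+1}/\tau_n\to e^{1/\gamma_0}>1$, so A4 fails. For $a<1$,

$$\tau_n\asymp n^{1/(1-a)},\qquad\tau_{n+1}-\tau_n\asymp\tau_n^a,\qquad S_n\asymp\tau_n^{-a}.$$

Thus A4 holds, and Theorem 5 gives the three thresholds.

It remains to show that $b<a/2$ is necessary for independent mini-batches. Sample the two functions $\ell(w)\pm w_1$ from the last proof independently and uniformly. Tracking again implies (13). By the Paley–Zygmund inequality, each of these independent sums has absolute value at least $\sqrt{S_n}/2$ with probability at least $3/16$. If $b\ge a/2$, then $\sqrt{S_n}\ge ch_n$, which contradicts (13). □

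**Implications.** The classical stepsize $\gamma_k\asymp1/k$ is covered by Theorem 1, but no power-law annealing is admissible with it. A staircase with a fixed ratio, such as the factor $0.88$ used in [1, 2], violates A4 for every choice of stepsizes. Theorem 4 still bounds its averaged residual.

For $\gamma_k=\gamma_0(k+1)^{-a}$ with $1/2<a<1$, the noise estimates above give $\eta_n=O(\tau_n^{-c})$ almost surely for some $c>0$, in all three classes. With $\varepsilon_k=\varepsilon_0/\log(k+e)$, the hypothesis of Theorem 3 then holds for every $P$. This single schedule gives $\mathrm d(w^{(k)},\mathcal Z_{\varepsilon_k})=O(\varepsilon_k^M)$ almost surely, for every $M$ and every analytic loss satisfying A1.

## 6 Conclusion

We extended the fixed-tolerance convergence theorem for `ASkewSGD` to runs in which the tolerance tends to zero and the weights converge to a quantized network. Under finite variance, the exact conditions are non-summable stepsizes, square-summable ratios $\gamma_k/\varepsilon_k$, and a vanishing relative change of the tolerance per window. Independent mini-batches and sampling without replacement allow faster annealing, again with exact thresholds.

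The guarantees concern stationarity for the relaxed problems and do not compare the loss at different grid points. They also require a Lipschitz gradient, so the corresponding conditions for ReLU networks are not settled here.
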